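# Adaptive Extremal Depth and the Pointwise Width of Simultaneous Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central regions of extremal depth (ED) use one pointwise level over the whole domain. We ask how wide a simultaneous band must be at each point, and construct an "adaptive extremal depth" (AED) whose regions come close to this minimum on most of the domain. For every Gaussian process with continuous paths and positive variance: a) AED regions have exactly their nominal coverage $1-\alpha$, and no band of the same coverage is much narrower except on a small set; at 95% coverage, a competitor's saving in half-width, ignoring all its losses, averages less than $0.42$ standard deviations over the domain; b) the standardized half-width at every point $t$ is at most a universal multiple of $I(t)+\sqrt{\log(2/\alpha)}$, where $I(t)$ is a local majorizing-measure integral; and c) every band with coverage at least one half needs a universal multiple of $I(t)$, up to a deficit with Gaussian tails over the domain. A weaker form of a) holds for all continuous processes with continuous, strictly increasing marginal distribution functions. In contrast, ED regions can be too wide by an arbitrarily large factor, and ED assigns depth one to almost every Brownian path.

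*Keywords:* data depth, central regions, Gaussian processes, majorizing measures, optimal transport, simultaneous inference

## 1 Introduction

Samples of curves, and the uncertainty in an estimated function, are usually summarized by a band. Many bands have the same simultaneous coverage, since a band can be narrowed in one place if it is widened in another. Bohrer (1973) and Naiman (1984) chose among them by average width in regression, and Kendall et al. (2007) studied the problem for Brownian motion. Freyberger and Rai (2018) considered weighted widths. Montiel Olea and Plagborg-Møller (2019) gave a minimax-regret argument for widths proportional to the standard deviation. For multiscale statistics, Dümbgen and Spokoiny (2001) showed the value of a multiplier that varies over the domain. Liebl and Reimherr (2023) and Bastian (2026) divide the error rate among the intervals of a fixed partition.

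Data depth gives another route to bands. Sun and Genton (2011) used it to build functional boxplots, and Nagy et al. (2024) argued that the level sets of the depth should then be bands themselves. Infimal depths (Mosler and Polyakova, 2012) have this property. Narisetty and Nair (2016) introduced extremal depth (ED), which refines the infimal ordering and is closely related to the rank envelopes of Myllymäki et al. (2017). For continuous Gaussian processes with positive variance on $[0,1]$, they showed that ED avoids the degeneracy found by Chakraborty and Chaudhuri (2014). Its regions then have exact coverage and width proportional to the standard deviation.

A constant multiplier has to accommodate the roughest part of the domain, and all other parts pay for it. This leaves two questions. What is the necessary width at a given point? Can one band, chosen without a width criterion, nearly attain it at most points at once?

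We answer both for Gaussian processes with continuous paths and positive variance, using a new depth called adaptive extremal depth (AED).

- AED regions have exact coverage. Any band of the same coverage can improve on them only by an *additive* amount, whose distribution over the domain has an explicit bound that does not depend on the process (Theorem 2).
- Their standardized half-width is bounded at *every* point by a local integral $I(t)$. Every band with coverage at least one half obeys a matching lower bound, up to universal constants and outside a small set (Theorem 3).
- Gaussianity is not needed for a comparison across coverage levels. For any continuous process with continuous, strictly increasing marginal distribution functions, a band with error rate $\beta$ lies strictly inside the $(1-\alpha)$ region on at most a fraction $\beta/\alpha$ of the domain (Theorem 1).

Several tools are borrowed. The construction is an optimal partial transport (Caffarelli and McCann, 2010) between the domain and the curves, and the existence proof follows McCann (1995) and Rüschendorf (1996). Chernozhukov et al. (2017) used a different transport to define multivariate depth. The counting argument in Theorem 1 is the one behind the proportional veto principle of Moulin (1981).

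The integral $I(t)$, and envelopes of that order, go back to Fernique (1975). Couplings of a Gaussian process with a random point of prescribed law were studied by Fernique (1976) and Bednorz (2015). Our lower bound in terms of $I(t)$ is deduced from the theorem of Talagrand (1987). What is new, to our knowledge, is that a single band with exact coverage satisfies the local bound everywhere and is additively close to every competitor, and that the local bound is necessary for any prescribed measure on the domain.

Section 2 defines AED and Section 3 gives its basic properties. Section 4 contains the main results on width. Section 5 applies them to confidence bands. Proofs are in the Appendix.

## 2 Adaptive Extremal Depth

### 2.1 Pointwise depth and bands

Let $T$ be a locally compact separable metric space. Let $\mu$ be a Borel probability measure on $T$ that charges every nonempty open set. The main cases are $[0,1]$, $(0,1]$ and a finite grid, with the uniform measure. Fractions of the domain always refer to $\mu$.

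Let $X\sim\mathbb P$ be a random element of $C(T)$, with the topology of locally uniform convergence. **We assume throughout that the distribution function $F_t$ of $X(t)$ is continuous and strictly increasing for each $t$.** Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. The pointwise depth of a curve $x$, and its outlyingness on the normal scale, are

$$
D_x(t)=1-|1-2F_t(x(t))|,\qquad S_x(t)=\big|\Phi^{-1}\{F_t(x(t))\}\big| .
$$

Thus $D_x=2\bar\Phi(S_x)$.

A *band* is a set $B=\{x: f_L\le x\le f_U \text{ on } T\}$ with Borel boundaries $f_L,f_U:T\to[-\infty,\infty]$. Its *coverage* is $\mathbb P(B)$. One band is *strictly inside* another at $t$ if it has a larger lower boundary and a smaller upper boundary there. For a Borel function $w:T\to[0,\infty]$, put

$$
C(w)=\{x:S_x\le w\text{ on }T\},\qquad V_w(x)=\sup_{t\in T}\{S_x(t)-w(t)\}_+ .
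$$

The band $C(w)$ consists of pointwise central intervals whose level varies with $t$. The quantity $V_w(x)$ is the worst violation of this band by $x$.

ED is defined from the depth distribution $H_x(r)=\mu\{D_x\le r\}$. Let $r^*=\inf\{r:H_x(r)\ne H_y(r)\}$, and write $x\prec y$ if $H_x>H_y$ on some interval $(r^*,r^*+\delta)$. Then $ED(x)=1-\mathbb P(x\prec X)$.

### 2.2 Definition of adaptive extremal depth

We choose $w$ so that the location of the worst violation has distribution $\mu$. Add to $T$ an isolated point $\partial$, standing for "no violation".

**Definition.** Let $\alpha\in(0,1)$. A Borel function $w:T\to[0,\infty]$ is *$\alpha$-balanced* if there is a random point $\tau\in T\cup\{\partial\}$, defined jointly with $X$, such that:

- **(B1)** $\mathbb P(\tau\in A)=\alpha\mu(A)$ for every Borel set $A\subset T$.
- **(B2)** Almost surely, $V_w(X)=0$ if $\tau=\partial$, and $V_w(X)=S_X(\tau)-w(\tau)$ if $\tau\in T$.
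- **(B3)** For each $t$, $w(t)$ is the essential supremum of the random variable $S_X(t)-V_w(X)$.

The role of (B3) is to fix $w$ on $\mu$-null sets. Given an $\alpha$-balanced function $w_\alpha$ for each $\alpha$, define the central regions and the depth by

$$
C_{1-\alpha}=C(w_\alpha),\qquad AED(x)=\sup\{\alpha: x\in C_{1-\alpha}\},
$$

with $\sup\emptyset=0$.

For every $v\ge0$, (B1) gives $EV_v(X)+\alpha\int v\,d\mu\ge E[S_X(\tau);\tau\in T]$. By (B2), equality holds for $v=w_\alpha$. So $w_\alpha$ minimizes a convex criterion, which becomes a linear program on a grid with finitely many simulated curves.

## 3 Properties of AED

### 3.1 Existence and coverage

Exact coverage requires that paths do not touch a fixed boundary without crossing it.

**Condition 1.** For every $a:T\to[-\infty,\infty]$, the event that $X\ge a$ on $T$ with equality somewhere is null. The same holds for $-X$.

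**Proposition 1.**

*(a) For every $\alpha\in(0,1)$ an $\alpha$-balanced function exists. It is finite $\mu$-almost everywhere, and it is unique for all but countably many $\alpha$. For any choices, $w_\beta\le w_\alpha$ on $T$ whenever $\alpha<\beta$.*

*(b) $\mathbb P(C_{1-\alpha})\ge1-\alpha$, with equality under Condition 1.*

*(c) Condition 1 holds for continuous Gaussian processes with positive variance, and for mixtures of their laws.*

Part (c) covers $t$-processes, and any continuous random signal plus independent Gaussian noise of this kind.

By (a), the depth does not depend on the choice of the $w_\alpha$. Its level set $\{AED\ge\alpha\}=\bigcap_{\beta<\alpha}C_{1-\beta}$ is a band. Since $AED(x)$ is a decreasing function of $S_x$, it equals one at the pointwise median and decreases away from it. It is invariant under continuous transformations that act as a monotone bijection at each point.

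AED is also null at the boundary. If $D_{x_k}\to0$ uniformly on a nonempty open set, then $AED(x_k)\to0$, because each $w_\alpha$ is finite somewhere on that set.

### 3.2 Non-degeneracy

We have $\{AED>\alpha\}\subset C_{1-\alpha}\subset\{AED\ge\alpha\}$. Hence $AED(X)$ is uniform on $[0,1]$ under Condition 1. This includes Brownian motion on $(0,1]$, where ED fails.

**Proposition 2.** *If $X$ is standard Brownian motion on $(0,1]$ and $\mu$ is Lebesgue measure, then $ED(X)=1$ almost surely.*

Every ED central region then has coverage one. This does not contradict Narisetty and Nair (2016), who require positive variance on the closed interval.

### 3.3 Convergence of sample regions

**Proposition 3.** *Let $T$ be compact and let $\mathbb P$ satisfy Condition 1. Let $Q_n\to\mathbb P$ weakly, where each $Q_n$ has continuous, strictly increasing marginal distribution functions. If $C^n$ is a $(1-\alpha)$ AED region of $Q_n$, then*

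$$
\varepsilon_n:=\sup_{\text{bands }B}|Q_n(B)-\mathbb P(B)|\to0,\qquad \mathbb P(C^n\,\triangle\,C_{1-\alpha})\to0 .
$$

For independent observations, take $Q_n$ to be the empirical distribution smoothed by a $N(0,h_n^2)$ vertical shift, with $h_n\downarrow0$. The conclusions then hold almost surely.

## 4 Central Regions Based on AED

### 4.1 Comparison with all other bands

In general no band is narrowest everywhere, because a competitor may spend its whole error rate at one point. What can be controlled is the size of the set on which the competitor wins.

**Theorem 1.** *Under the assumptions of Section 2.1, every band $B$ with coverage at least $1-\beta$ satisfies*

$$
\mu\{t: B\text{ is strictly inside }C_{1-\alpha}\text{ at }t\}\le\beta/\alpha .
$$

Applying the theorem to $Q_n$ gives the bound $(\beta+\varepsilon_n)/\alpha$ for the sample region $C^n$.

For $\beta\le\alpha$, no construction can improve this bound by more than a factor $1-\alpha$. To see this, take $d$ independent coordinates, uniform $\mu$, and any band with coverage at least $1-\alpha$. Its $k$ intervals of highest probability have joint coverage at least $(1-\alpha)^{k/d}$. A competitor can shrink these slightly and drop the other constraints. As $d\to\infty$, it wins on a fraction approaching $\log(1-\beta)/\log(1-\alpha)\ge(1-\alpha)\beta/\alpha$.

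**For the rest of this section, $X$ is Gaussian with continuous paths, mean $\theta(t)$ and standard deviation $\sigma(t)>0$.** Put $Z=(X-\theta)/\sigma$. Then $S_X=|Z|$, and $C_{1-\alpha}$ is the band $\theta\pm\sigma w_\alpha$. The *standardized half-width* of a band, which need not be centered, is $b=(f_U-f_L)/(2\sigma)$. We can now compare bands of equal coverage.

**Theorem 2.** *Let $X$ be Gaussian as above and $z=\Phi^{-1}(1-\alpha)$. Every band with coverage at least $1-\alpha$ satisfies*

$$
\mu\{t:b(t)<w_\alpha(t)-s\}\le\frac{\bar\Phi(z+s)}{\alpha}\qquad\text{for all }s\ge0 .
$$

*Consequently,*

$$
\int (w_\alpha-b)_+\,d\mu\le\frac{\varphi(z)}{\alpha}-z .
$$

For $\alpha=0.05$ the last bound is below $0.42$. It does not depend on the covariance or the domain, and it stays the same however large $w_\alpha$ is.

### 4.2 Width of the central regions

Define

$$
\rho(s,t)=\big[E\{Z(s)-Z(t)\}^2\big]^{1/2},\qquad \mathcal N(t,r)=\{s:\rho(s,t)\le r\},\qquad m_t(r)=\mu(\mathcal N(t,r)).
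$$

Thus $m_t(r)$ is the fraction of the domain having correlation at least $1-r^2/2$ with the point $t$. It is positive for $r>0$, since $\rho$ is continuous. Put

$$
I(t)=\int_0^2\sqrt{\log\frac1{m_t(r)}}\,dr,\qquad \ell_t(r)=\sqrt{2\log\frac{2}{\alpha\, m_t(r)}} .
$$

**Theorem 3.** *Let $X$ be Gaussian as above.*

*(a) For every $t\in T$ and $r\in(0,2]$,*

$$
w_\alpha(t)\le\ell_t(r)+6\int_0^{r/2}\ell_t(u)\,du. \tag{1}
$$

*In particular, $w_\alpha(t)\le 9I(t)+7\sqrt{2\log(2/\alpha)}$.*

*(b) There is a universal constant $K$ such that every band with coverage at least $1/2$ satisfies, for all $s\ge0$,*

$$
\mu\{t:b(t)<I(t)/K-s\}\le Ke^{-s^2/K}. \tag{2}
$$

*(c) For the same bands, and all $r\in(0,2]$, $\delta\in(0,1)$ and $s\ge0$,*

$$
\mu\Big\{t:b(t)<(1-\delta)\,r\sqrt{\log(1/m_t(r))}-s\Big\}\le\frac K\delta\, e^{-s^2/K}. \tag{3}
$$

A band with coverage $1-\alpha$ also has $b(t)\ge\Phi^{-1}(1-\alpha/2)$ everywhere. So for $\alpha\le1/2$, up to universal constants and the deficit allowed in (2), the necessary and sufficient half-width at $t$ is

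$$
\sigma(t)\Big\{I(t)+\sqrt{\log(1/\alpha)}\Big\}.
$$

The radius in (1) may depend on $t$. Bounds (1) and (3) can determine the leading constant, as we now show.

### 4.3 Comparison with ED central regions

Let $G$ be the stationary Gaussian process with mean zero and covariance $e^{-|u-u'|}$. For a continuous function $\kappa:[0,1]\to(0,\infty)$, define

$$
Z_N(t)=G\Big(\int_0^tN^{\kappa(u)}du\Big).
$$

Its correlation length near $t$ is about $N^{-\kappa(t)}$, like that of a smoother with variable bandwidth.

**Corollary 1.** *Fix $\alpha\le1/2$, and let $\mu$ be Lebesgue measure.*

*(a) For $Z_N$, as $N\to\infty$, we have $w_\alpha(t)\le(1+o(1))\sqrt{2\kappa(t)\log N}$ uniformly in $t$. For each $\epsilon>0$, every band with coverage $1-\alpha$ has $b(t)\ge(1-\epsilon)\sqrt{2\kappa(t)\log N}$ outside a set of measure $o(1)$.*

*(b) For Brownian motion on $(0,1]$, the half-width of $C_{1-\alpha}$ is bounded. As $t\to0$, it is at most $\sqrt t\,\{\sqrt{2\log(1/t)}+o(1)\}$.*

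The ED region for $Z_N$ has constant half-width (Narisetty and Nair, 2016, Corollary 1). By (a), this constant is at least $(1-o(1))\sqrt{2(\max\kappa)\log N}$. So ED is asymptotically wider than AED at $t$ by a factor of at least $\sqrt{\max\kappa/\kappa(t)}$, which can be arbitrarily large on nearly all of the domain. In the other direction, Theorem 2 limits how much wider AED can be than ED.

## 5 Simultaneous Inference

### 5.1 Regression with known covariance

Suppose we observe $Y=\theta+\sigma Z$, with $\sigma$ and the law of $Z$ known and as in Section 4. The function $\theta$ lies in a closed linear subspace $\Theta\subset C(T)$ that contains $\sigma Z$ almost surely. The least-squares fit in polynomial or spline regression, with normal errors of known variance, is an example.

The band $Y\pm\sigma w_\alpha$ has confidence level exactly $1-\alpha$. The next result compares it with bands whose center and width depend arbitrarily on the data.

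**Proposition 4.** *Let $L\le U$ be $C(T)$-valued statistics with $\mathbb P_\theta(L\le\theta\le U)\ge1-\beta$ for all $\theta\in\Theta$. For every $c\in(0,1)$ there is a $\theta\in\Theta$ such that*

$$
E_\theta\,\mu\{t:U(t)-L(t)<2c\,\sigma(t)w_\alpha(t)\}\le\beta/\alpha .
$$

### 5.2 Unknown covariance

Let $X_1,\dots,X_n$, $n\ge2$, be independent $N(\theta,\Sigma)$ curves on a grid of $d$ points, with positive variances. Let $\hat\Sigma$ be the sample covariance and $\hat\sigma^2$ its diagonal. Let $\hat w$ be $\alpha$-balanced for $N(0,\hat\Sigma)$.

**Proposition 5.** *There is a function $\varepsilon$ of $(\hat\Sigma,\Sigma)$, with $E\varepsilon\le K\{\log^5(2d)/n\}^{1/4}$ for a universal $K$, such that the following hold.*

*(a) Given $\hat\Sigma$, the band $\bar X\pm\hat\sigma\hat w/\sqrt n$ covers $\theta$ with probability within $\varepsilon$ of $1-\alpha$.*

*(b) Every band $\bar X\pm g/\sqrt n$ of level at least $1-\beta$, where $g$ is nonrandom and may depend on $\Sigma$, is narrower on at most a fraction $(\beta+\varepsilon)/\alpha$ of the grid.*

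## 6 Concluding Remarks

For continuous Gaussian processes, the standard deviation alone does not determine how wide a simultaneous band must be. The missing factor is the local integral $I(t)$. Balancing the location of the worst violation adapts to this factor while keeping band-shaped level sets and exact coverage.

Some questions remain. Convergence of the sample regions is proved here only on compact domains and in $\mathbb P$-measure. We have not studied resistance to outliers. Since AED widens its regions where the data are locally irregular, it may be less resistant than ED to contamination concentrated on a very short interval.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 170–176.

Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.

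Bednorz, W. (2015). The majorizing measure approach to sample boundedness. *Colloq. Math.*, 139, 205–227.

Bohrer, R. (1973). An optimality property of Scheffé bounds. *Ann. Statist.*, 1, 766–772.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Caffarelli, L. A. and McCann, R. J. (2010). Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 171, 673–730.

Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. *Ann. Inst. Statist. Math.*, 66, 303–324.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.*, 50, 2562–2586.

Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.*, 45, 223–256.

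Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29, 124–152.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.*, 480, 1–96.

Fernique, X. (1976). Évaluations de processus gaussiens composés. *Lecture Notes in Math.*, 526, 67–83.

Freyberger, J. and Rai, Y. (2018). Uniform confidence bands: characterization and optimality. *J. Econometrics*, 204, 119–130.

Kendall, W. S., Marin, J.-M., and Robert, C. P. (2007). Confidence bands for Brownian motion and applications to Monte Carlo simulation. *Stat. Comput.*, 17, 1–10.

Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. *J. R. Stat. Soc. B*, 85, 842–868.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80, 309–323.

Montiel Olea, J. L. and Plagborg-Møller, M. (2019). Simultaneous confidence bands: theory, implementation, and an application to SVARs. *J. Appl. Econometrics*, 34, 1–17.

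Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data. arXiv:1208.1981.

Moulin, H. (1981). The proportional veto principle. *Rev. Econ. Stud.*, 48, 407–416.

Myllymäki, M., Mrkvička, T., Grabarnik, P., Seijo, H., and Hahn, U. (2017). Global envelope tests for spatial processes. *J. R. Stat. Soc. B*, 79, 381–404.

Nagy, S., Mrkvička, T., and Elías, A. (2024). Which depth to use to construct functional boxplots? arXiv:2409.18603.

Naiman, D. Q. (1984). Optimal simultaneous confidence bounds. *Ann. Statist.*, 12, 702–715.

Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and applications. *J. Amer. Statist. Assoc.*, 111, 1705–1714.

Rüschendorf, L. (1996). On $c$-optimal random variables. *Statist. Probab. Lett.*, 27, 267–270.

Sun, Y. and Genton, M. G. (2011). Functional boxplots. *J. Comput. Graph. Statist.*, 20, 316–334.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.*, 159, 99–149.

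## Appendix

Write $T^+=T\cup\{\partial\}$, and set $S_x(\partial)=w(\partial)=0$. Then (B2) says that $\tau$ maximizes $S_X-w$ over $T^+$. In particular, $w(\tau)\le S_X(\tau)$. So $w$ is finite almost everywhere and $V_w(X)$ is finite almost surely.

The map $(t,x)\mapsto S_x(t)$ is continuous. Indeed, if $(t_n,x_n)\to(t,x)$, then $X(t_n)-x_n(t_n)\to X(t)-x(t)$, and the limit has no atom at zero.

### Proof of Proposition 1

*Step 1: a coupling.* Call $\Gamma\subset T^+\times C(T)$ *cyclically monotone* if

$$
\sum_{i=0}^k\{S_{x_i}(t_{i+1})-S_{x_i}(t_i)\}\le0 \tag{4}
$$

whenever $(t_0,x_0),\dots,(t_k,x_k)\in\Gamma$ and $t_{k+1}=t_0$.

Let $\nu=\alpha\mu+(1-\alpha)\delta_\partial$. Approximate $\nu$ and $\mathbb P$ weakly by empirical measures with $n$ atoms each, and match the atoms so as to maximize the sum of the values $S_x(t)$. The matched pairs are cyclically monotone, since otherwise a cyclic exchange would increase the sum.

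The resulting couplings are tight, so a subsequence converges to a coupling $\pi$ of $\nu$ and $\mathbb P$. Each point of the support $\Gamma$ of $\pi$ is a limit of matched pairs. By continuity, $\Gamma$ is cyclically monotone. Let $(\tau,X)\sim\pi$, so that (B1) holds.

*Step 2: a potential.* Let $v(t)$ be the supremum of the sum in (4) over all finite chains in $\Gamma$ with $t_0=\partial$, where now $t_{k+1}=t$. Such chains exist because $\nu(\partial)>0$. The function $v$ is lower semicontinuous. Taking $k=0$ gives $v\ge0$, and (4) gives $v(\partial)=0$.

Appending $(s,x)\in\Gamma$ to a chain that ends at $s$ shows that

$$
v(t)\ge v(s)+S_x(t)-S_x(s)\qquad\text{for all }t\in T^+ .
$$

The case $t=\partial$ gives $v(s)<\infty$. Hence $s$ maximizes $S_x-v$, and $v$ satisfies (B2).

*Step 3: condition (B3).* Let $\Lambda$ be the support of the law of $(X,V_v(X))$, and put

$$
w(t)=\sup_{(x,y)\in\Lambda}\{S_x(t)-y\}=\operatorname{ess\,sup}\{S_X(t)-V_v(X)\}.
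$$

Then $w$ is lower semicontinuous and $w\le v$. Also $w\ge0$, because $V_v(X)=0$ with positive probability.

Almost surely, $S_X-w\le V_v(X)$ on all of $T^+$, while $S_X(\tau)-w(\tau)\ge S_X(\tau)-v(\tau)=V_v(X)$. So $V_w(X)=V_v(X)$ almost surely, and $w$ is $\alpha$-balanced with the same $\tau$.

*Step 4: nesting and uniqueness.* Let $(w,\tau)$ and $(w',\tau')$ be balanced at levels $\alpha<\beta$. Take $\tau$ and $\tau'$ conditionally independent given $X$. Write $V=V_w(X)$, $V'=V_{w'}(X)$ and $A=\{t\in T:w(t)<w'(t)\}$. If $\tau'\in A$, then

$$
V\ge S_X(\tau')-w(\tau')>V'\ge0 .
$$

Therefore $\tau\in T$ and $S_X(\tau)-w(\tau)=V>V'\ge S_X(\tau)-w'(\tau)$, which means that $\tau\in A$. By (B1), $\beta\mu(A)\le\alpha\mu(A)$, so $w'\le w$ almost everywhere. Evaluating at $\tau$ gives $V\le V'$ almost surely, and (B3) then gives $w'\le w$ everywhere.

The last sentence also shows that two balanced functions which agree almost everywhere are identical. If two $\alpha$-balanced functions differ on a set of positive measure, nesting forces the monotone function $\beta\mapsto\int\arctan w_\beta\,d\mu$ to jump at $\alpha$. This happens for at most countably many $\alpha$, which proves (a).

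*Step 5: coverage.* If $\tau=\partial$, then $X\in C_{1-\alpha}$. If $\tau\in T$ and $X\in C_{1-\alpha}$, then $S_X(\tau)=w_\alpha(\tau)$, so $X$ touches a boundary without crossing it. This proves (b).

For (c), replace $a$ by its upper semicontinuous envelope. This only enlarges the event in Condition 1, and makes it Borel. Fix $t_0$ and write $X=X(t_0)h+R$, where $h(t)=\operatorname{Cov}(X(t),X(t_0))/\sigma^2(t_0)$ and $R$ is independent of $X(t_0)$. The function $h$ is positive on a compact neighborhood $T_0$ of $t_0$.

Given $R$, the quantity $\min_{T_0}(X-a)$ is either infinite or strictly increasing in $X(t_0)$. It therefore equals zero with probability zero. Countably many such neighborhoods cover $T$, so the event is null. The same argument applies to $-X$. A set that is null under every component of a mixture is null under the mixture. ∎

### Proof of Proposition 2

Let $X,X'$ be independent Brownian motions. Let $E_+$ be the event that $H_X(r)\ge H_{X'}(r)$ for all small $r>0$, and let $E_-$ be the event with the inequality reversed. By right continuity, rational $r$ suffice to define both events.

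For each $\epsilon>0$, the function $D_X$ is bounded away from zero on $[\epsilon,1]$. So for all small $r$, $H_X(r)$ involves only the path on $(0,\epsilon]$. By Blumenthal's zero–one law and symmetry, $E_+$ and $E_-$ are both null or both almost sure.

Suppose they are almost sure. By Fubini's theorem there is a fixed function $H_0$ such that, almost surely, $H_X=H_0$ near zero. The Brownian motion $\tilde X(t)=\sqrt2\,X(t/2)$ satisfies $H_{\tilde X}=2H_X$ near zero. Hence $H_0=2H_0$, and $H_X$ vanishes near zero. But the law of the iterated logarithm gives $\inf_tD_X(t)=0$, so $H_X(r)>0$ for all $r>0$. This is a contradiction.

Thus $H_X-H_{X'}$ almost surely takes both signs arbitrarily close to zero. Then $r^*=0$ and $X\prec X'$ fails. By Fubini's theorem, $ED(X)=1$ almost surely. ∎

### Proof of Proposition 3

For a band, put $g(x)=\inf_t\min\{x(t)-f_L(t),\,f_U(t)-x(t)\}$, so that the band is $\{g\ge0\}$.

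**Lemma 1.** *Let $T$ be compact, and let probability measures $R_n$ on $C(T)$ converge weakly to a law $R$ satisfying Condition 1. For any sequence of bands, $R_n(g_n>0)$, $R_n(g_n\ge0)$ and $R(g_n\ge0)$ differ by $o(1)$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence. Let $A_n$ be the closure of $\{(t,y):y\le f_L^n(t)\}$ in the compact space $T\times[-\infty,\infty]$. We may assume that $A_n\to A$ in the Hausdorff metric. Then, whenever $x_n\to x$,

$$
\inf_t\{x_n(t)-f_L^n(t)\}=\min_{(t,y)\in A_n}\{x_n(t)-y\}\to\min_{(t,y)\in A}\{x(t)-y\}
$$

in $[-\infty,\infty]$. The limit is zero only on an $R$-null set, by Condition 1 with $a(t)=\max\{y:(t,y)\in A\}$.

Treating the upper boundaries in the same way, we obtain $g$ with $R(g=0)=0$ and $g_n(x_n)\to g(x)$ whenever $x_n\to x$. By Skorokhod's representation theorem, all three probabilities tend to $R(g>0)$. ∎

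The lemma gives $\varepsilon_n\to0$.

Next, let $S^n$ be the outlyingness under $Q_n$. Weak convergence gives $S^n_{x_n}(t_n)\to S_x(t)$ whenever $(t_n,x_n)\to(t,x)$. Let $\pi_n$ be the law of the pair $(\tau,X)$ that defines $C^n$. Summing the inequalities in (B2) around a cycle shows that $\pi_n$ is carried by a set that is cyclically monotone for $S^n$.

Along a subsequence of any given subsequence, $\pi_n$ converges to a coupling $\pi$ of $\nu$ and $\mathbb P$. As in Step 1, the support of $\pi$ is cyclically monotone for $S$. Steps 2 and 3 turn $\pi$ into an $\alpha$-balanced function. Its region agrees with $C=C_{1-\alpha}$ up to a null set, since both have probability $1-\alpha$ and contain $C_{1-\beta}$ for all $\beta>\alpha$.

By Step 5, the conditional laws of $X$ under $\pi_n$, given $\tau=\partial$ and given $\tau\in T$, converge to $\mathbb P(\cdot\mid C)$ and $\mathbb P(\cdot\mid C^c)$ respectively. Both limits satisfy Condition 1. Write $C^n=\{g_n\ge0\}$. The first conditional law gives this set mass one, and the second gives $\{g_n>0\}$ mass zero. Lemma 1 now yields $\mathbb P(C^n\mid C)\to1$ and $\mathbb P(C^n\mid C^c)\to0$. ∎

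### Proof of Theorem 1

Let $A$ be the set in the statement. If $\tau\in A$, then $S_X(\tau)\ge w_\alpha(\tau)$. So $X(\tau)$ lies on or beyond a boundary of $C_{1-\alpha}$, and therefore $X\notin B$. Hence $\alpha\mu(A)=\mathbb P(\tau\in A)\le\beta$. ∎

### Gaussian facts used below

For any function $v:T\to[0,\infty]$ and any $A\subset T$, the supremum of $Z-v$ or $|Z|-v$ over $A$ equals the supremum over a fixed countable subset. It suffices to choose points $(t,v(t))$ that are dense in the graph of $v$ over $A$. Finite-dimensional inequalities therefore apply after a monotone limit.

For (G1)–(G3), see Boucheron et al. (2013, Chapters 5, 10 and 13).

**(G1)** If $F$ is an $L$-Lipschitz function of a standard normal vector, then $\mathbb P\{\pm(F-EF)\ge u\}\le e^{-u^2/(2L^2)}$ for $u\ge0$. Call any variable with these tail bounds *$L$-concentrated*. The property passes to finite almost sure limits, because the means stay bounded and the variables are uniformly integrable. For an $L$-concentrated variable,

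$$
\mathbb P(F\le0)\ge p\quad\Longrightarrow\quad EF\le L\sqrt{2\log(1/p)}. \tag{5}
$$

**(G2)** If a set has standard normal measure at least $\Phi(z)$, its closed $s$-neighborhood has measure at least $\Phi(z+s)$.

**(G3)** If $t_1,\dots,t_N$ have pairwise $\rho$-distances at least $r$, with $r\le2$, then $E\max_iZ(t_i)\ge r\sqrt{\log N}-K_1$ for a universal $K_1$. This is the Sudakov–Fernique comparison with independent $N(0,r^2/2)$ variables.

**(G4)** (Anderson, 1955) Translating a symmetric convex set does not increase its centered Gaussian measure. Thus a band $B$ with standardized half-width $b$ satisfies $\mathbb P(|Z|\le b\text{ on }T)\ge\mathbb P(B)$.

**(G5)** (Talagrand, 1987) There is a universal $K_2$ with the following property. If $E\sup_AZ<\infty$, then some discrete probability measure $\lambda$ on $A$ satisfies

$$
\int_0^\infty\sqrt{\log\frac{1}{\lambda(\mathcal N(t,r))}}\,dr\le K_2\,E\sup_AZ\qquad\text{for all }t\in A .
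$$

### Proof of Theorem 2

By (G4), $\mathbb P(|Z|\le b)\ge\Phi(z)$. Each $Z(t)$ has variance one, so (G2) gives $\mathbb P(|Z|\le b+s)\ge\Phi(z+s)$. The band $C(b+s)$ is strictly inside $C_{1-\alpha}$ wherever $b+s<w_\alpha$. Theorem 1 gives the first claim. The second follows from $\int_0^\infty\bar\Phi(z+s)\,ds=\varphi(z)-\alpha z$. ∎

### Proof of Theorem 3

*Part (a).* Fix $t$. Write $w=w_\alpha$ and $V=V_w(X)$, and put

$$
M_u=\sup_{s\in\mathcal N(t,u)}\{Z(s)-w(s)\},\qquad u>0 .
$$

Almost surely, $-\infty<M_u\le V<\infty$. On a finite set containing $t$, we can write $Z(s)=\langle a_s,\xi\rangle$ with $\xi$ standard normal, $|a_s|=1$ and $|a_s-a_t|=\rho(s,t)$. By (G1), the variables

$$
M_u,\qquad M_u-Z(t),\qquad M_{2u}-M_u
$$

are therefore concentrated with constants $1$, $u$ and $3u$, respectively.

Define $M_u^-$ in the same way from $-Z$. If $\tau\in\mathcal N(t,u)$, then $M_u=V$ or $M_u^-=V$. These two events have equal probability, because $V$ is unchanged when $Z$ is replaced by $-Z$. Hence

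$$
\mathbb P(M_u=V)\ge\alpha\, m_t(u)/2 .
$$

On this event, $-M_u\le0$ and $M_{2u}-M_u\le0$. So (5) gives

$$
-EM_u\le\ell_t(u),\qquad EM_{2u}-EM_u\le3u\,\ell_t(u)\le6\int_{u/2}^u\ell_t(y)\,dy ,
$$

where the last step uses that $\ell_t$ is nonincreasing.

Let $W$ be the right side of (1), which we may assume is finite, and let $r_j=2^{-j}r$. Use the first inequality at $u=r$ and the second at $u=r_1,\dots,r_j$. Adding them gives $-EM_{r_j}\le W$ for every $j$. Since $M_{r_j}-Z(t)$ is $r_j$-concentrated,

$$
Z(t)-V\le Z(t)-M_{r_j}=-EM_{r_j}+o_P(1)\le W+o_P(1)\qquad\text{as }j\to\infty .
$$

Thus $Z(t)-V\le W$ almost surely. By symmetry, $|Z(t)|-V\le W$ almost surely, and (B3) gives $w(t)\le W$.

For the last claim in (a), take $r=2$. Then use $m_t(2)=1$ and $\ell_t(u)\le\sqrt{2\log(2/\alpha)}+\sqrt{2\log(1/m_t(u))}$.

Parts (b) and (c) rest on the following lemma.

**Lemma 2.** *Suppose that a Borel function $J:T\to[0,\infty]$ satisfies*

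$$
E\sup_AZ\ge\inf_AJ-K_0\sqrt{\log(e/\mu(A))} \tag{6}
$$

*for every Borel set $A$ with $\mu(A)>0$. Then, for every band with coverage at least $1/2$, all $\delta\in(0,1)$ and all $s\ge0$,*

$$
\mu\{b<(1-\delta)J-s\}\le (K/\delta)\,e^{-s^2/K},
$$

*where $K$ depends only on $K_0$.*

*Proof.* Split the set into pieces $A_k$, $k=0,1,\dots$, on which $k\le b<k+1$. Consider a piece of positive measure. By (G4), $\sup_{A_k}Z\le k+1$ with probability at least $1/2$. Applying (5) to finite subsets gives $E\sup_{A_k}Z\le k+3$.

On $A_k$ we have $J\ge(k+s)/(1-\delta)\ge k+\delta k+s$. So (6) gives

$$
K_0\sqrt{\log(e/\mu(A_k))}\ge(\delta k+s-3)_+ .
$$

Since $(y-3)_+^2\ge y^2/2-9$ for $y\ge0$,

$$
\mu(A_k)\le e^{1+9/K_0^2}\exp\Big\{-\frac{\delta^2k^2+s^2}{2K_0^2}\Big\}.
$$

Summing over $k$ proves the lemma. ∎

*Part (b).* We verify (6) for $J=I/(2K_2)$. We may assume that $E\sup_AZ<\infty$. Take $\lambda$ from (G5), and set $q_r(t)=\lambda(\mathcal N(t,r))/m_t(2r)$. If $t\in\mathcal N(s,r)$, then $\mathcal N(s,r)\subset\mathcal N(t,2r)$. Hence

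$$
\int q_r\,d\mu=\int\lambda(ds)\int_{\mathcal N(s,r)}\frac{\mu(dt)}{m_t(2r)}\le1 .
$$

For $t\in A$ we also have

$$
\sqrt{\log\frac1{m_t(2r)}}\le\sqrt{\log\frac1{\lambda(\mathcal N(t,r))}}+\sqrt{\log(1+q_r(t))} .
$$

Integrate over $r\in(0,1)$, and average over $t\in A$ with respect to $\mu$. Jensen's inequality for the concave function $\sqrt{\log(1+y)}$ gives

$$
\tfrac12\inf_AI\le K_2\,E\sup_AZ+\sqrt{\log(1+1/\mu(A))} .
$$

This implies (6) with $K_0=1/K_2$. Lemma 2 with $\delta=1/2$ gives (2).

*Part (c).* Put $J(t)=r\sqrt{\log(1/m_t(r))}$ and $m=\sup_{t\in A}m_t(r)$. Choose points of $A$ successively, each at distance more than $r$ from all earlier ones. Fewer than $\mu(A)/m$ balls of radius $r$ centered in $A$ cannot cover $A$, so we can choose $N\ge\mu(A)/m$ points. By (G3),

$$
E\sup_AZ\ge r\sqrt{\log N}-K_1\ge\inf_AJ-2\sqrt{\log(1/\mu(A))}-K_1 .
$$

Thus (6) holds with $K_0=2+K_1$, and Lemma 2 gives (3). ∎

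### Proof of Corollary 1

(a) For $r<\sqrt2$, the ball $\mathcal N(t,r)$ consists of the points $s$ with $|\int_t^sN^{\kappa(u)}du|\le c_r$, where $c_r=-\log(1-r^2/2)\ge r^2/2$. Its length tends to zero as $N\to\infty$. By uniform continuity of $\kappa$,

$$
m_t(r)=c_r\,N^{-\kappa(t)+o(1)},
$$

uniformly in $t$ and in $r\le r_0$, for any fixed $r_0<\sqrt2$.

For fixed $r\le1$, (1) gives $w_\alpha(t)\le(1+3r+o(1))\sqrt{2\kappa(t)\log N}$. Now let $r\downarrow0$. For the lower bound, use (3) with $r$ close to $\sqrt2$, $\delta$ small and $s=(\log N)^{1/4}$.

(b) For $s\le t$ we have $\rho^2(s,t)=2(1-\sqrt{s/t})\le2(1-s/t)$. So $m_t(u)\ge tu^2/2$ for $u\le1$, and

$$
\ell_t(u)^2\le2\log(1/t)+2\log\{4/(\alpha u^2)\}.
$$

Taking $r=1$ in (1) shows that $\sqrt t\,w_\alpha(t)$ is bounded. Taking $r=1/\log(1/t)$ gives $w_\alpha(t)\le\sqrt{2\log(1/t)}+o(1)$ as $t\to0$. ∎

### Proof of Proposition 4

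Give $\theta$ the prior $c(1-c^2)^{-1/2}\sigma Z'$, where $Z'$ is an independent copy of $Z$. A covariance calculation shows that $\theta=c^2Y+c\,\sigma Z''$, where $Z''$ is a copy of $Z$ independent of $Y$.

Put $b=(U-L)/(2\sigma)$. Applying (G4) and then Theorem 1, conditionally on $Y$, we obtain

$$
\mathbb P(L\le\theta\le U\mid Y)\le\mathbb P(|Z''|\le b/c\mid Y)\le1-\alpha\,\mu\{b<c\,w_\alpha\}.
$$

The left side has expectation at least $1-\beta$. So the prior average of $E_\theta\,\mu\{b<c\,w_\alpha\}$ is at most $\beta/\alpha$, and some $\theta\in\Theta$ satisfies the bound. ∎

### Proof of Proposition 5

Let $\varepsilon$ be the supremum, over all bands, of the absolute difference between their probabilities under $N(0,\hat\Sigma)$ and $N(0,\Sigma)$. The vector $\sqrt n(\bar X-\theta)$ has law $N(0,\Sigma)$ and is independent of $\hat\Sigma$. Parts (a) and (b) therefore follow from Proposition 1 and Theorem 1, applied to $N(0,\hat\Sigma)$.

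It remains to bound $E\varepsilon$. We use Proposition 2.1 of Chernozhukov et al. (2022). Suppose two centered Gaussian vectors in $\mathbb R^p$, $p\ge2$, have covariances differing entrywise by at most $\Delta$, and one of them has unit variances. Then their distribution functions differ by at most $K\Delta^{1/2}\log p$.

Apply this to the $2d$ signed coordinates, scaled by the true standard deviations. It gives

$$
\varepsilon\le K\Delta^{1/2}\log(2d),\qquad \Delta=\max_{s,t}\frac{|\hat\Sigma_{st}-\Sigma_{st}|}{\sigma(s)\sigma(t)} .
$$

If $\log(2d)\le n$, Bernstein's inequality and a union bound give $E\Delta\le K\sqrt{\log(2d)/n}$, and Jensen's inequality gives the result. Otherwise the bound holds because $\varepsilon\le1$. ∎
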